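# Omniscience and Triviality in the BC-Degrees of Inferability

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In inductive inference a learner watches the values of a recursive function and guesses programs for it. No machine learns every recursive function in this way, but a machine with a suitable oracle can. Such an oracle is called omniscient. At the other extreme, an oracle that gives the learner no help is called trivial. Fortnow et al. [FGJ+94] studied both extremes for many models of learning.

If the guesses must converge to one correct program ($EX$-inference), the omniscient oracles are the high ones [AB91]. If the guesses need only be correct from some point on ($BC$-inference), the picture in [FGJ+94] is less clear. An r.e. oracle is omniscient only if it is high, and yet some low oracle is omniscient. That paper leaves the characterization open and ends with five conjectures on $BC$-inference.

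We show that these two facts are cases of one criterion: *an oracle recursive in the halting problem is $BC$-omniscient if and only if it is high or computes a diagonally nonrecursive function.* The criterion is necessary for every oracle, but it is no longer sufficient one jump higher. We also show that allowing teams of learners, or a bounded number of errors, changes neither the omniscient oracles nor the trivial ones. These results prove all five conjectures.

## 2 Definitions and Notation

### 2.1 Standard Definitions

**Notation 2.1** We fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$, and write $\varphi_{e,s}$ for $\varphi_e$ run for $s$ steps. The halting problem is $K$. The pairing function satisfies $\langle x,y\rangle\ge x$. If $f$ is a function, set or string, then $f[m]$ is the string $f(0)\cdots f(m-1)$. The prefix relation is $\preceq$. We write $f=^*g$ if $f$ and $g$ agree almost everywhere. Intervals are intervals of natural numbers.

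**Definition 2.2** A set $A$ is *high* if $\emptyset''\le_T A'$. A total function $d$ is *diagonally nonrecursive* (DNR) if $d(q)\ne\varphi_q(q)$ whenever $\varphi_q(q)$ converges. A set has *DNR degree* if it computes such a function, and *PA degree* if it computes a 0-1 valued one.

**Definition 2.3** A set is *$k$-r.e.* if it has a recursive approximation that starts with the empty set and changes at most $k$ times on each number. The empty set is *0-REA*. A set is *$(k+1)$-REA* if it is r.e. in, and computes, some $k$-REA set.

**Definition 2.4** A set $G$ is *1-generic* if, for every r.e. set $W$ of binary strings, some prefix of $G$ either lies in $W$ or has no extension in $W$. As in [FGJ+94], $\mathcal G(A)$ says that $A$ is recursive or that $A\equiv_T G\le_T K$ for some 1-generic $G$.

**Definition 2.5** The uniform measure on $\{0,1\}^\omega$ is $\mu$. A set is *2-random* if it is Martin-Löf random relative to $K$. We use Solovay's form of this definition (see [DH10]): if the classes $V_i$ are uniformly $K$-effectively open and $\sum_i\mu(V_i)<\infty$, then a 2-random set lies in only finitely many $V_i$.

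### 2.2 Definitions from Inductive Inference

**Notation 2.6** $REC$ is the set of total recursive functions, and $REC_{0,1}$ is the set of those with values in $\{0,1\}$.

**Definition 2.7** (See [CS83, FGJ+94].) A *learner* is a total map $M$ from strings to indices. It *$BC^n$-identifies* $f$ if, for almost all $m$, the function $\varphi_{M(f[m])}$ differs from $f$ in at most $n$ places. Divergence counts as a difference.

Let $1\le a\le b$. A set $S\subseteq REC$ is in $[a,b]BC^n[A]$ if there are $b$ learners recursive in $A$ such that each $f\in S$ is $BC^n$-identified by at least $a$ of them. We omit $[a,b]$ when $a=b=1$, omit $n$ when $n=0$, and omit $A$ when $A=\emptyset$.

**Definition 2.8** For a notion of inference $I$, the oracle $A$ is *trivial* if $I[A]=I$, and *omniscient* if $REC\in I[A]$.

**Note 2.9** We use two standard reductions.

i. By delaying its guesses, we may take an $A$-recursive learner to be $M^A$, where $M^X$ is total for every oracle $X$ [FGJ+94, Note 2.19]. For a binary string $\tau$, the computation $M^\tau(\sigma)$ answers its queries from $\tau$ and diverges if a query falls outside $\tau$. Its convergence is decidable.

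ii. If $REC_{0,1}\in BC[A]$ then $REC\in BC[A]$. To see this, let $\chi$ be the characteristic function of the graph of $f$. We can compute $\chi[m]$ from $f[m]$, and an index for $f$ from an index for $\chi$.

**Definition 2.10** A function or string $f$ *refutes* the index $e$ if $\varphi_e(x)\downarrow\ne f(x)$ for some $x$ in the domain of $f$. It does so *by stage $s$* if $\varphi_{e,s}(x)\downarrow\ne f(x)$ for some such $x<s$.

**Definition 2.11** For a finite set $I$ of indices, the *amalgamation* $AM(I)$ is a program that runs all members of $I$ on its input and returns the first value found. If $I$ contains an index for $f$ and no index refuted by $f$, then $AM(I)$ computes $f$.

## 3 Technical Summary

**Theorem 3.1 (Main Theorem)** *Let $1\le a\le b$ and $n\ge0$.*

*i. If $A\le_T K$, then $REC\in[a,b]BC^n[A]$ iff $A$ is high or has DNR degree.*

*ii. For every $A$, $REC\in[a,b]BC^n[A]$ iff $REC\in BC[A]$.*

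*iii. For every $A$, $[a,b]BC^n[A]=[a,b]BC^n$ iff $\mathcal G(A)$.*

Below we compare this with the closest earlier results that we know of. Conjectures are numbered as in Section 7 of [FGJ+94].

1) Which oracles are trivial when errors are allowed?

   a) The condition $\mathcal G(A)$ was known to be necessary for all $n$, and sufficient for $n=0$ [FGJ+94, SS91, KS96].

   b) It is sufficient for all $n$ (Theorem 4.3). This proves Conjectures ii and iii.

2) Which oracles are $BC$-omniscient?

   a) High oracles are omniscient [AB91]. Some low oracle is omniscient [FGJ+94, Theorem 5.18], by an argument that applies to PA degrees in general. An r.e. oracle is omniscient only if it is high [FGJ+94, Theorem 5.15].

   b) Every oracle that computes a DNR function $d\le_T K$ is omniscient (Theorem 5.6).

   c) Every omniscient oracle is high or has DNR degree (Theorem 5.7). This is a short deduction from results in [Rup10, KMS11], and it yields Conjecture iv.

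   d) A 2-random oracle is omniscient only if it is high (Theorem 5.11). Consequently $K$ cannot be replaced by $\emptyset''$ in Theorem 3.1.i.

3) Do teams have more omniscient oracles than single learners?

   a) Kummer and Stephan [KS96] showed that they do not among the r.e. sets (see [FGJ+94, Theorem 6.22]).

   b) They do not among arbitrary sets (Corollary 6.4). This proves Conjecture i and, with 2c), Conjecture v.

Sections 4, 5 and 6 treat these three questions in order. Section 7 collects the answers and states what remains open.

## 4 When is an Oracle Trivial for $BC^n$?

One direction is known. It rests on work of Slaman and Solovay [SS91] and of Kummer and Stephan [KS96].

**Theorem 4.1** ([FGJ+94], Theorem 6.3 with Fact 6.43; see also Section 7 there) *If $[a,b]BC^n[A]=[a,b]BC^n$ then $\mathcal G(A)$.*

For $n=0$, the converse is proved in [FGJ+94, Lemma 4.20] by finding a prefix of a 1-generic set beyond which no oracle leads to a refuted guess, and amalgamating the guesses. We use genericity in the same way. Amalgamation fails for $n>0$, because the errors of different programs add up.

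We replace it by the following rule. A program that has already been caught in $j$ errors may supply our next value, provided it disagrees with at most $j$ of the values we have predicted so far. The more errors it has already made, the fewer it has left to make.

**Lemma 4.2** *If $G$ is 1-generic and $G\le_T K$, then $BC^n[G]=BC^n$.*

**Proof:** Let $M^{()}$ be as in Note 2.9.i, and let $G_s$ be a recursive approximation to $G$. We give a recursive learner that $BC^n$-identifies every recursive $f$ that $M^G$ does.

For the input function $f$ and a binary string $\rho$, put
$$P(\rho)=\{M^\tau(f[m]) : \rho\preceq\tau,\ m\ge|\rho|,\ M^\tau(f[m])\downarrow\}.$$
Let $P_s(\rho)$ be the finite part obtained from $m\le s$ and $|\tau|\le s$. Both sets shrink as $\rho$ is extended, and $P_s(\rho)=\emptyset$ when $|\rho|>s$. Also put
$$err(e)=|\{x:\varphi_e(x)\downarrow\ne f(x)\}|,\qquad err_s(e)=|\{x<s:\varphi_{e,s}(x)\downarrow\ne f(x)\}|.$$
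We can compute $P_s(\rho)$ and $err_s(e)$ from $f[s]$.

INFERENCE-ALGORITHM (on input $f[s]$)

1) For each $j\le n$, let $\ell_j(s)$ be the least $\ell$ such that $err_s(e)\le j$ for all $e\in P_s(G_s[\ell])$.

2) Let
$$Q_s=\bigcup_{j\le n}\{e\in P_s(G_s[\ell_j(s)]) : err_s(e)=j\}.$$

3) Output an index for the following function $\psi$. For $x<s$, let $\psi(x)=f(x)$. For $x\ge s$, first compute $\psi$ on $[s,x)$. Then search for an $e\in Q_s$ such that $\varphi_e$ converges on all of $[s,x]$ and
$$|\{y\in[s,x):\varphi_e(y)\ne\psi(y)\}|\le err_s(e).$$
Let $\psi(x)=\varphi_e(x)$ for the first $e$ found.

END of INFERENCE-ALGORITHM

Suppose that $f$ is recursive and that $M^G$ $BC^n$-identifies $f$. Let
$$r=\limsup_m\, err(M^G(f[m])).$$
Then $r\le n$. Fix $m_0$ such that $err(M^G(f[m]))\le r$ for all $m\ge m_0$. The set
$$W=\{\tau:(\exists m\ge m_0)[M^\tau(f[m])\downarrow\text{ and }err(M^\tau(f[m]))>r]\}$$
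is r.e. and contains no prefix of $G$. By genericity, some prefix of $G$ of length at least $m_0$ has no extension in $W$. Hence, for $r\le j\le n$, there is a least $\ell_j$ such that $err(e)\le j$ for all $e\in P(G[\ell_j])$.

For these $j$ and almost all $s$, we have $G_s[\ell_j]=G[\ell_j]$ and $\ell_j(s)=\ell_j$. The second equality holds because each $\ell<\ell_j$ is eventually ruled out by a fixed program with $j+1$ observed errors.

**Claim 1** For almost all $s$, every $e\in Q_s$ satisfies $err(e)\le\max\{r,err_s(e)\}$.

Let $j=err_s(e)$. If $j\ge r$, then $e\in P(G[\ell_j])$, so $err(e)\le j$. If $j<r$, then $\ell_j(s)\ge\ell_r(s)=\ell_r$ by step 1. Hence $e\in P(G[\ell_r])$, and $err(e)\le r$.

**Claim 2** For almost all $s$, some $p\in Q_s$ has $err_s(p)=r$ and computes $f$ correctly on every $x\ge s$.

Choose $m\ge\ell_r$ such that $p=M^G(f[m])$ has $err(p)=r$ and $\varphi_p=^*f$. Then $p\in P(G[\ell_r])$. For large $s$ we have $p\in P_s(G[\ell_r])$ and $err_s(p)=r$, and every difference between $\varphi_p$ and $f$ lies below $s$.

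**Claim 3** For almost all $s$, the function $\psi$ of step 3 is total and differs from $f$ in at most $r$ places.

Take $s$ for which Claims 1 and 2 hold. Assume inductively that $\psi$ is defined on $[s,x)$ and has at most $r$ errors there. The index $p$ of Claim 2 meets the condition in step 3, so the search for $\psi(x)$ halts with some $e$. Let $j=err_s(e)$. There are two cases.

*Case 1: $j\ge r$.* By Claim 1, all convergent errors of $\varphi_e$ lie below $s$. So $\psi(x)=f(x)$.

*Case 2: $j<r$.* On $[s,x]$, the function $\psi$ differs from $\varphi_e$ in at most $j$ places. By Claim 1, $\varphi_e$ differs from $f$ in at most $r-j$ places of this interval.

In both cases $\psi$ has at most $r$ errors on $[s,x]$. This proves Claim 3 and the lemma. ∎

**Theorem 4.3** *$[a,b]BC^n[A]=[a,b]BC^n$ iff $BC^n[A]=BC^n$ iff $\mathcal G(A)$.*

**Proof:** Either equality implies $\mathcal G(A)$ by Theorem 4.1. For the converse we may assume $A\equiv_T G\le_T K$ with $G$ 1-generic. By Lemma 4.2, each member of an $A$-recursive team can be replaced by a recursive learner that $BC^n$-identifies at least the same recursive functions. ∎

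**Note 4.4** Theorem 4.3 is part iii of the Main Theorem. Conjecture iii is printed in [FGJ+94] with "$BC^n[A]=BC$" on its right-hand side. We read this as $BC^n[A]=BC^n$, since $BC^n\ne BC$ for $n\ge1$ [CS83].

## 5 When is an Oracle Omniscient for $BC$?

We will use four known results.

**Theorem 5.1** ([AB91]) *If $A$ is high, then $REC\in EX[A]$, and hence $REC\in BC[A]$.*

**Theorem 5.2** ([Rup10, Corollary VI.12] with [KMS11, Theorem 5.1]; see also [BBNN15, Theorem 4.2]) *Suppose $C_0,C_1,\ldots\subseteq\{0,1\}^\omega$ are nowhere dense, uniformly $\Pi^0_1(A)$ classes whose union contains $REC_{0,1}$. Then $A$ is high or has DNR degree.*

**Theorem 5.3** ([JLSS89]) *If $A$ is $k$-r.e. or $k$-REA for some $k\in\mathbb N$, and $A$ has DNR degree, then $K\le_T A$.*

**Theorem 5.4** ([Con12]; see also [BMSV12, Theorem 6]) *Let $\varepsilon>0$ be rational, and let $U_0,U_1,\ldots$ be uniformly effectively open classes of measure at most $\varepsilon$. Then some $K$-effectively open class $V$ of measure at most $2\varepsilon$ contains every set that lies in almost all $U_i$. An index for $V$ can be computed from $\varepsilon$ and an index for the sequence.*

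The next lemma is a standard form of Martin's characterization of highness. We need it in Sections 5.3 and 6.

**Lemma 5.5** *Suppose $A$ is not high, $u\le_T A$ is total, and $D$ is an infinite recursive set. Then there is an infinite recursive $D'\subseteq D$ such that $[\ell,u(\ell)]\cap D'=\emptyset$ for infinitely many $\ell$.*

**Proof:** By [Mar66], $u$ does not dominate all recursive functions. So there is an increasing recursive $h$ with $u(\ell)<h(\ell)$ for infinitely many $\ell$. Recursively choose $x_0<x_1<\cdots$ in $D$ with $x_{k+1}>h(x_k)$.

If $u(\ell)<h(\ell)$ and $x_k<\ell\le x_{k+1}$, then $[\ell,u(\ell)]\subseteq(x_k,x_{k+2})$. This happens for infinitely many $k$, and hence for infinitely many $k$ of one parity. Let $D'$ consist of all $x_k$ with $k$ of that parity. ∎

### 5.1 A DNR Function Below $K$ is Enough

Suppose two programs agree below $x$ and disagree at $x$. A learner who trusts both at $x$ cannot predict the next value. We will arrange that every program is trusted at almost every $x$, while no two programs are both trusted at the place where they split.

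The tool is an idea from Kučera's solution to Post's problem [Kuč86]: copying an approximate value of a DNR function onto the diagonal forces that approximate value to be wrong. The passage from next-value prediction to $BC$-inference goes back to Podnieks (see [CS83]).

**Theorem 5.6** *If $A$ computes a DNR function $d$ with $d\le_T K$, then $REC\in BC[A]$.*

**Proof:** By the Limit Lemma, $d(z)=\lim_x d_x(z)$, where $d_x(z)$ is total recursive in $x$ and $z$.

For $i<j$, let $sp(i,j)=x$ if $\varphi_i$ and $\varphi_j$ both converge on $[0,x]$, agree below $x$, and disagree at $x$. If there is no such $x$, then $sp(i,j)$ is undefined. The function $sp$ is partial recursive. By the $s$-$m$-$n$ theorem there is a total recursive $q$ with
$$\varphi_{q(i,j)}(z)=\begin{cases}d_x(z)&\text{if } sp(i,j)\downarrow=x;\\ \uparrow&\text{otherwise.}\end{cases}$$
Define the set of places where program $j$ is trusted by
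$$T_j=\{x:(\forall i<j)[\,d_x(q(i,j))=d(q(i,j))\,]\}.$$
These sets have three properties.

i. $T_j$ is cofinite, since the approximation converges at each of the finitely many arguments $q(i,j)$.

ii. From $j$, using $A$, we can find an oracle-free program that decides $T_j$. It needs only a table of the values $d(q(i,j))$ for $i<j$.

iii. If $i<j$ and $sp(i,j)=x$, then $x\notin T_j$. Indeed, for $z=q(i,j)$ we have $d_x(z)=\varphi_z(z)\ne d(z)$.

INFERENCE-ALGORITHM (on input $f[m]$)

1) Using $A$, find programs that decide $T_0,\ldots,T_m$.

2) Output an index for the following partial recursive function $\psi$. For $x<m$, let $\psi(x)=f(x)$. For $x\ge m$, first compute $\psi$ below $x$. Then search for a $j\le m$ such that
$$x\in T_j,\qquad (\forall y<x)[\varphi_j(y)\downarrow=\psi(y)],\qquad \varphi_j(x)\downarrow.$$
Let $\psi(x)=\varphi_j(x)$ for the first $j$ found.

END of INFERENCE-ALGORITHM

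Let $f=\varphi_e$ be total, and let $m\ge e$ be so large that $T_e$ contains every $x\ge m$. We show by induction that $\psi=f$.

Let $x\ge m$, and suppose that $\psi$ agrees with $f$ below $x$. The search for $\psi(x)$ halts, because $e$ qualifies. Let $j$ be the index found. If $\varphi_j(x)\ne f(x)$, then $j\ne e$ and $sp(\min\{e,j\},\max\{e,j\})=x$. Since $x\in T_e\cap T_j$, this contradicts property iii. Hence $\psi(x)=f(x)$. ∎

### 5.2 The Characterization Below $K$

**Theorem 5.7** *For every $A$, if $REC\in BC[A]$ then $A$ is high or has DNR degree.*

**Proof:** Let $M\le_T A$ $BC$-identify every recursive function. Put
$$C_k=\{X\in\{0,1\}^\omega:(\forall m\ge k)[X\text{ does not refute }M(X[m])]\}.$$
These classes are uniformly $\Pi^0_1(A)$, and every recursive $X$ lies in one of them.

To see that $C_k$ is nowhere dense, take any binary string $\sigma$. For some $i\ge k$, the guess $M(\sigma0^i)$ is an index for $\sigma0^\omega$. The string $\sigma0^i1$ refutes this guess, so no extension of $\sigma0^i1$ lies in $C_k$. Now apply Theorem 5.2. ∎

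**Theorem 5.8** *Let $A\le_T K$. Then $REC\in BC[A]$ iff $A$ is high or has DNR degree.*

**Proof:** The forward direction is Theorem 5.7. If $A$ is high, use Theorem 5.1. If $A$ computes a DNR function $d$, then $d\le_T K$, and Theorem 5.6 applies. ∎

The next two corollaries strengthen Theorems 5.15 and 5.18 of [FGJ+94], respectively. The first contains Conjecture iv.

**Corollary 5.9** *Let $A$ be $k$-r.e. or $k$-REA for some $k\in\mathbb N$. Then $REC\in BC[A]$ iff $A$ is high.*

**Proof:** If $A$ has DNR degree, then $K\le_T A$ by Theorem 5.3, so $A$ is high. The result follows from Theorems 5.7 and 5.1. ∎

**Corollary 5.10** *A low set is $BC$-omniscient iff it has DNR degree. Every Martin-Löf random set $A\le_T K$ is $BC$-omniscient.*

**Proof:** Low sets are recursive in $K$ and are not high. Martin-Löf random sets have DNR degree [Kuč85]. Apply Theorem 5.8. ∎

### 5.3 A DNR Function Below $\emptyset''$ is Not Enough

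We now build a recursive function that defeats a learner with a sufficiently random oracle. As in [FGJ+94, Theorem 5.8], we extend a string finitely many times, fooling more oracles each time, and use non-highness to wait long enough infinitely often. Here progress is counted by measure.

**Theorem 5.11** *Let $A$ be 2-random. Then $REC\in BC[A]$ iff $A$ is high.*

**Proof:** One direction is Theorem 5.1. For the other, suppose that $A$ is not high and that $M^A$ $BC$-identifies every recursive function, where $M^{()}$ is as in Note 2.9.i. For binary strings $\sigma\preceq\tau$, let
$$E(\sigma,\tau)=\{X:(\exists m)[\,|\sigma|\le m<|\tau|\text{ and }\tau\text{ refutes }M^X(\tau[m])\,]\}.$$
These classes are uniformly effectively open, and they grow as $\tau$ is extended.

*First part: a finite chain above each string.* Fix $\sigma$ and let $\varepsilon=4^{-|\sigma|}$. Put $\tau_0=\sigma$. Given $\tau_k$, search for a $\tau_{k+1}\succeq\tau_k$ with
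$$\mu(E(\sigma,\tau_{k+1}))>(k+1)\varepsilon.$$
This is an r.e. condition. Since measures are at most 1, the chain has a last member $\tau_k$, which we call $\tau(\sigma)$. For $t\ge|\sigma|$, let $\tau(\sigma,t)$ be the last member of the chain that has length at most $t$ and is found within $t$ steps, counting $\tau_0$ as found at once. This function is recursive, is $\preceq$-nondecreasing in $t$, and has limit $\tau(\sigma)$.

*Second part: $A\in E(\sigma,\tau(\sigma))$ for almost all $\sigma$.* Given $\sigma$, use $K$ to find the last index $k$ of the chain, the string $\tau(\sigma)$, and a clopen class $B_\sigma\subseteq E(\sigma,\tau(\sigma))$ of measure at least $k\varepsilon$. If $k=0$, take $B_\sigma=\emptyset$. Put
$$U_i=E(\sigma,\tau(\sigma)0^i1)-B_\sigma.$$
These classes are effectively open, uniformly in $i$. Since $\tau_{k+1}$ does not exist, each has measure at most $(k+1)\varepsilon-k\varepsilon=\varepsilon$. Let $V_\sigma$ be the class supplied by Theorem 5.4.

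The classes $V_\sigma$ are uniformly $K$-effectively open, and
$$\sum_\sigma\mu(V_\sigma)\le\sum_\sigma2\cdot4^{-|\sigma|}<\infty.$$
So there is an $\ell_0$ such that $A\notin V_\sigma$ whenever $|\sigma|\ge\ell_0$.

The learner $M^A$ identifies $\tau(\sigma)0^\omega$. Hence $A\in E(\sigma,\tau(\sigma)0^i1)$ for almost all $i$. If $A\notin B_\sigma$, then $A$ lies in almost all $U_i$, and so in $V_\sigma$. Therefore $A\in B_\sigma\subseteq E(\sigma,\tau(\sigma))$ whenever $|\sigma|\ge\ell_0$.

*Third part: diagonalization.* Given $\ell$, use $A$ to search for a $t\ge\ell$ such that
$$A\in E(\sigma,\tau(\sigma,t))\quad\text{for all }\sigma\text{ with }\ell_0\le|\sigma|\le\ell.$$
This condition is r.e. in $A$, and by the second part it holds for all large $t$. Let $u(\ell)$ be the value found. Apply Lemma 5.5 with $D=\{x:x\ge\ell_0\}$ to obtain $D'=\{x_0<x_1<\cdots\}$.

Define a recursive $f$ as follows. Let $f[x_0]=0^{x_0}$, and let $f[x_{i+1}]$ be $\tau(f[x_i],x_{i+1})$ padded with zeros to length $x_{i+1}$.

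For infinitely many $i$ there is an $\ell$ with $x_i<\ell\le u(\ell)<x_{i+1}$. For such $i$, with $\sigma=f[x_i]$, we have
$$A\in E(\sigma,\tau(\sigma,u(\ell)))\subseteq E(\sigma,f[x_{i+1}]).$$
So $f$ refutes $M^A(f[m])$ for some $m\ge x_i$. Thus $M^A$ does not identify $f$, a contradiction. ∎

**Corollary 5.12** *There is a set $A\le_T\emptyset''$ of DNR degree such that $REC\notin BC[A]$.*

**Proof:** The Low Basis Theorem relative to $K$ gives a 2-random $A$ with $(A\oplus K)'\equiv_T\emptyset''$. Thus $A\oplus K<_T\emptyset''$. Every 2-random set satisfies $A'\equiv_T A\oplus K$ [Kau91], so $A$ is not high. It has DNR degree by [Kuč85]. Apply Theorem 5.11. ∎

## 6 When is an Oracle Omniscient for Teams?

We prove a statement about lists of guesses. It covers teams, and it also allows the position of the correct guess in the list to keep changing.

**Definition 6.1** A *$b$-list learner* is a total map $L$ from strings to sets of at most $b$ indices, given as explicit finite lists. It *identifies* $f$ if $L(f[m])$ contains an index for $f$ for almost all $m$.

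**Theorem 6.2** *If an $A$-recursive $b$-list learner identifies every function in $REC_{0,1}$, then $REC\in BC[A]$.*

The plan is to count refuted guesses. If we know how many members of a list are refuted, we can wait for the refutations and amalgamate the rest. Such counting is familiar from the study of teams (see [Pit89]). Coding functions into a sparse set of positions was used for $EX$-teams in [FGJ+94, Lemma 6.17]. The new step is Claim 1 below. It gives a coded copy of $REC_{0,1}$ on which, after a finite change to the function, one fixed count is always right.

**Proof:** By Theorem 5.1 we may assume that $A$ is not high. Let $L$ be the list learner. For $f\in REC_{0,1}$, put
$$w(f)=\limsup_m|\{e\in L(f[m]): f\text{ refutes }e\}|.$$
Then $0\le w(f)\le b$. For $f\in REC_{0,1}$ and an infinite recursive set $D$, put
$$R(f,D)=\{g\in REC_{0,1}:(\forall x\notin D)[g(x)=f(x)]\}.$$
Choose $f_0$ and $D$ so that
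$$r=\min\{w(g):g\in R(f_0,D)\}$$
is as large as possible, and write $R=R(f_0,D)$.

**Claim 1** For every $f\in R$ there is a $g\in R$ with $g=^*f$ and $w(g)=r$.

Suppose that this fails for $f$. Let $F_\ell$ be the finite set of those $g\in R$ that agree with $f$ on all $x\ge\ell$. Each $g\in F_\ell$ has $w(g)\ge r+1$. Hence there is a $t\ge\ell$ with the following property:

> For every $g\in F_\ell$ there is an $m\in[\ell,t]$ such that $g$ refutes at least $r+1$ members of $L(g[m])$ by stage $t$.

Let $u(\ell)$ be the least such $t$. Since $f$ and $D$ are recursive, $u\le_T A$. Take $D'\subseteq D$ from Lemma 5.5, and let $g'\in R(f,D')$ be arbitrary.

Consider any of the infinitely many $\ell$ with $[\ell,u(\ell)]\cap D'=\emptyset$. Let $g$ agree with $g'$ below $\ell$ and with $f$ from $\ell$ on. Then $g\in F_\ell$ and $g[u(\ell)]=g'[u(\ell)]$. The displayed condition on $g$ depends only on $g[t]$. So, for some $m\ge\ell$, the function $g'$ refutes at least $r+1$ members of $L(g'[m])$.

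It follows that $w(g')\ge r+1$ for every $g'\in R(f,D')$. This contradicts the choice of $r$.

**Claim 2** $R\in BC[A]$.

For a finite set $E\subseteq D$, let $f^E$ be $f$ with the values 0 and 1 interchanged at the arguments in $E$. Let $e^E$ be an index, found effectively, for the result of making the same change to $\varphi_e$. Then $e$ computes $f^E$ iff $e^E$ computes $f$. Likewise, $f^E$ refutes $e$ iff $f$ refutes $e^E$.

Number the pairs $c=(E,\ell)$ effectively, where $E\subseteq D$ is finite and $\ell\in\mathbb N$. Given $f\in R$, let $P_c$ consist of all $e^E$ such that, for some $m\ge\ell$,
$$e\in L(f^E[m])\quad\text{and}\quad f^E\text{ refutes at least }r\text{ members of }L(f^E[m])-\{e\}.$$
Let $P_{c,s}$ be the finite part obtained from $m\le s$ and refutations by stage $s$. It can be computed from $f[s]$ and $A$. The sets $P_{c,s}$ increase with $s$ and have union $P_c$. We need two facts.

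i. *Every $P_c$ contains an index for $f$.* Since $f^E\in R$, we have $w(f^E)\ge r$. So some list $L(f^E[m])$ with $m\ge\ell$ contains both $r$ refuted indices and an index $e$ for $f^E$. The index $e$ is not refuted, so $e^E\in P_c$.

ii. *Some $P_c$ contains no index refuted by $f$.* By Claim 1, choose $E$ with $w(f^E)=r$. Choose $\ell$ such that $f^E$ refutes at most $r$ members of $L(f^E[m])$ for each $m\ge\ell$. If $r$ members of such a list other than $e$ are refuted, then $e$ is not.

INFERENCE-ALGORITHM (on input $f[s]$)

1) Find the least $c\le s$ such that $f$ refutes no member of $P_{c,s}$ by stage $s$.

2) Output $AM(P_{c,s})$. If there is no such $c$, output 0.

END of INFERENCE-ALGORITHM

By fact ii, there is a least $c$ such that $f$ refutes no member of $P_c$. Each smaller candidate is eventually rejected forever, so step 1 selects $c$ for almost all $s$. By fact i, $P_{c,s}$ contains an index for $f$ for almost all $s$. Hence almost all outputs compute $f$. This proves Claim 2.

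Finally, let $D=\{x_0<x_1<\cdots\}$. For $g\in REC_{0,1}$, define $g^+\in R$ by $g^+(x_i)=g(i)$, and $g^+(x)=f_0(x)$ for $x\notin D$. Since $x_i\ge i$, we can compute $g^+[m]$ from $g[m]$. We can also compute an index for $g$ from an index for $g^+$. So Claim 2 gives $REC_{0,1}\in BC[A]$, and Note 2.9.ii completes the proof. ∎

**Note 6.3** The constant $b$ cannot be replaced by any recursive bound $b(m)$ that tends to infinity. Without any oracle, one can list the first $b(m)$ programs on input $f[m]$, and this identifies every recursive function.

**Corollary 6.4** *For every $A$, $REC\in[a,b]BC^n[A]$ iff $REC\in BC[A]$.*

**Proof:** The reverse direction is immediate. For the forward direction, let $M_1,\ldots,M_b\le_T A$ be the team. We remove the errors by cylindrification, as in [FGJ+94, Fact 6.28].

Put $\tilde f(\langle x,y\rangle)=f(x)$. Given an index $e$, let $\hat e$ be a program that, on input $x$, waits for $n+1$ numbers $y$ on which $\varphi_e(\langle x,y\rangle)$ takes a common value, and returns that value. If $\varphi_e$ differs from $\tilde f$ in at most $n$ places, then $\hat e$ computes $f$. Since $\tilde f[m]$ can be computed from $f[m]$, the rule
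$$L(f[m])=\{\hat e: e=M_i(\tilde f[m])\text{ for some }1\le i\le b\}$$
defines an $A$-recursive $b$-list learner that identifies every recursive function. Apply Theorem 6.2. ∎

Corollary 6.4 is part ii of the Main Theorem, and its case $n=0$ is Conjecture i. Together with Theorem 5.8 it gives part i, which completes the proof of Theorem 3.1. Together with Corollary 5.9 it gives Conjecture v.

## 7 Conclusions and Open Problems

All the notions $[a,b]BC^n$ have the same trivial oracles, namely those satisfying $\mathcal G(A)$. They also have the same omniscient oracles. The table describes these, and each row holds for all $a,b,n$.

| Oracles $A$ | $REC\in[a,b]BC^n[A]$ | Reference (with Corollary 6.4) |
|---|---|---|
| $A\le_T K$ | iff $A$ is high or has DNR degree | Theorem 5.8 |
| low | iff $A$ has DNR degree | Corollary 5.10 |
| $k$-r.e. or $k$-REA | iff $A$ is high | Corollary 5.9 |
| Martin-Löf random and $\le_T K$ | always | Corollary 5.10 |
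| 2-random | iff $A$ is high | Theorem 5.11 |
| arbitrary | only if $A$ is high or has DNR degree | Theorem 5.7 |

The final table of [FGJ+94] has unknown entries $U_1,\ldots,U_5$. We have shown that $U_3$ and $U_4$ both equal $\mathcal G$, and that $U_5$ equals $U_2$. We have also determined $U_2$ on all sets recursive in $K$. Two problems are not settled here.

i. Give a degree-theoretic characterization of the $BC$-omniscient oracles that are not recursive in $K$. By Corollary 5.12, the criterion of Theorem 5.8 does not extend to them unchanged.

ii. Determine $U_1$, the oracles that are trivial for learners which output only total programs.

## References

[AB91] L. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56:891–900, 1991.

[BBNN15] J. Brendle, A. Brooke-Taylor, K. M. Ng, and A. Nies. An analogy between cardinal characteristics and highness properties of oracles. In *Proceedings of the 13th Asian Logic Conference*. World Scientific, 2015. arXiv:1404.2839.

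[BMSV12] L. Bienvenu, An. Muchnik, A. Shen, and N. Vereshchagin. Limit complexities revisited [once more]. arXiv:1204.0201, 2012.

[Con12] C. Conidis. Effectively approximating measurable sets by open sets. *Theoretical Computer Science*, 428:36–46, 2012.

[CS83] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[DH10] R. Downey and D. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[FGJ+94] L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, and F. Stephan. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic*, 66:231–276, 1994.

[JLSS89] C. Jockusch, M. Lerman, R. Soare, and R. Solovay. Recursively enumerable sets modulo iterated jumps and extensions of Arslanov's completeness criterion. *Journal of Symbolic Logic*, 54:1288–1323, 1989.

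[Kau91] S. Kautz. *Degrees of Random Sets*. PhD thesis, Cornell University, 1991.

[KMS11] B. Kjos-Hanssen, W. Merkle, and F. Stephan. Kolmogorov complexity and the recursion theorem. *Transactions of the American Mathematical Society*, 363:5465–5480, 2011.

[KS96] M. Kummer and F. Stephan. On the structure of degrees of inferability. *Journal of Computer and System Sciences*, 52:214–238, 1996.

[Kuč85] A. Kučera. Measure, $\Pi^0_1$-classes and complete extensions of PA. In *Recursion Theory Week*, Lecture Notes in Mathematics 1141, pages 245–259. Springer, 1985.

[Kuč86] A. Kučera. An alternative, priority-free, solution to Post's problem. In *Mathematical Foundations of Computer Science*, Lecture Notes in Computer Science 233, pages 493–500. Springer, 1986.

[Mar66] D. A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 12:295–310, 1966.

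[Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

[Rup10] N. Rupprecht. *Effective Correspondents to Cardinal Characteristics in Cichoń's Diagram*. PhD thesis, University of Michigan, 2010.

[SS91] T. Slaman and R. Solovay. When oracles do not help. In *Fourth Annual Conference on Computational Learning Theory*, pages 379–383. Morgan Kaufmann, 1991.
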